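# Maximal optimization and positive Fredholm operators in multiobjective programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Balbás, Jiménez Guerra and Núñez considered optimums supported by a strictly positive functional in a separable ordered Banach space $Y$. They showed that such an optimum becomes a minimum under a universal ("maximal") operator $T$ with dense range in a closed subspace $W$ of a Banach lattice. We observe that, for arbitrary $Y$, this operator exists exactly at the proper optimums in the sense of Hurwicz, and we strengthen the conclusion for convex programs.

Let $Y$ be a Banach lattice, and let the objective be convex on an open convex subset of $\mathbb R^n$ containing the convex feasible set. We prove that $T$ is onto and $\dim\ker T\le n$, and we characterize the Banach lattices that can serve as $W$. Such a lattice exists if $Y$ is superreflexive, an AM-space, or a separable nonreflexive lattice, among other cases. Neither convexity nor finite dimension can be omitted. For arbitrary $Y$ and decision space, convex programs with finitely many inequality constraints and a Slater point admit, at every proper optimum, a maximal operator with Lagrange multipliers in $W$.

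2020 Math. Subject Class.: 90C29, 90C48, 46B42, 47A53.

Key words: Proper optimum. Maximal optimization. Banach lattice. Positive Fredholm operator. Lagrange multiplier.

## 1. INTRODUCTION

We study programs

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}\tag{1}$$

whose objective takes values in an ordered Banach space $Y$. The value at a solution $x_0$ is usually only minimal, whereas duality and sensitivity are simpler for a minimum. One therefore composes $f$ with a positive operator $T:Y\to W$ such that $Tf(x_0)\le Tf(x)$ on $D$; see [5] for sensitivity results of this kind. A scalar weight is such an operator, but it discards a whole hyperplane. One would like $T$ to discard as little as possible.

In [1, Theorem 3] it is assumed that $Y$ is separable and that $x_0$ minimizes $y'f$ for a strictly positive functional $y'$. An operator is then constructed with dense range in a closed subspace $W$ of a Banach lattice, through which all others of the same kind factor. That theorem does not say whether $T$ is onto, gives no bound for its kernel, and does not make $W$ a lattice. The last point matters because the saddle point theorem of [15] requires an order complete vector lattice. The closest later work known to us is that of de Jeu and Jiang [8]. They construct a universal positive operator from any pre-ordered Banach space into a Banach lattice, but its range is in general not dense.

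Theorem 3 below replaces both hypotheses of [1] by a necessary and sufficient condition. It is only our starting point: its proof adapts that of [1], and the existence can also be deduced from [8]. Theorem 5 adds Lagrange multipliers for convex programs with finitely many constraints and a Slater point, without any order completeness.

The main results are Theorems 6, 7 and 8. They concern convex programs in $n$ variables with values in a Banach lattice. Theorem 6 shows that the maximal operator is a finite rank perturbation of the identity, with a kernel of dimension $d\le n$. Theorem 7 shows that a Banach lattice $G$ can serve as $W$ exactly when there is a positive Fredholm operator $Y\to G$ of index $d$. Theorem 8 constructs such operators for four classes of lattices; we do not obtain them for every Banach lattice. For instance, if $Y$ is $\mathcal C[0,1]$ or $L_p[0,1]$, $1\le p\le\infty$, then $T$ can be taken to map $Y$ onto $Y$ itself, with its original order.

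Finally, Theorem 10 shows that, if either convexity or finite dimension is dropped, every separable infinite-dimensional Banach space occurs as $W$, up to isomorphism.

## 2. PRELIMINARIES AND NOTATIONS

Spaces are real, and operators are linear and continuous. An ordered Banach space has a closed convex pointed positive cone. In (1), $D$ is a subset of a Banach space $X$, the space $Y\ne\{0\}$ is an ordered Banach space, and $x_0\in D$. We write $Y'$ for the dual, $Y'_+$ for the dual cone and $B'$ for the dual unit ball. The letter $c$ denotes constants which may change from line to line.

An operator $T:Y\to W$ is *positive* if $T(Y_+)\subset W_+$. It is *strictly positive* ("positive" in [1]) if also $\ker T\cap Y_+=\{0\}$. An ordered Banach space is *admissible* if it is a closed subspace of a Banach lattice, with the induced order. The index of a Fredholm operator is the dimension of its kernel minus the codimension of its range. The next two definitions come from [1].

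### Definition 1

Let $W$ be an ordered Banach space and $T:Y\to W$ a strictly positive operator with dense range. The point $x_0$ is a *proper $(T,W)$-optimum* if $Tf(x_0)\le Tf(x)$ for all $x\in D$. It is *strongly proper* if, in addition, $T$ is a linear homeomorphism. A *proper optimum* is a proper $(T,W)$-optimum for some $T$ and $W$.

### Definition 2

The triple $(x_0,T,W)$ is *maximal* if the following hold.

2.1. $W$ is admissible and $x_0$ is a proper $(T,W)$-optimum.

2.2. Whenever $(x_0,T_1,W_1)$ satisfies 2.1, there is an operator $\pi:W\to W_1$ with $T_1=\pi T$.

Let $K$ be the closed convex cone generated by $Y_+\cup(f(D)-f(x_0))$, and put $N=K\cap(-K)$. The dual cone of $K$ is

$$M=\{y'\in Y'_+:\ y'f(x_0)\le y'f(x)\text{ for all }x\in D\}.$$

We give $M_1=M\cap B'$ the weak\* topology, in which it is compact, and put $|y|_M=\sup\{|y'(y)|:y'\in M_1\}$. By the bipolar theorem, $N=\{y:|y|_M=0\}$.

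An operator $T$ into an ordered Banach space $W$ is positive and satisfies $Tf(x_0)\le Tf(x)$ on $D$ if and only if $T(K)\subset W_+$. In that case $N\subset\ker T$.

## 3. MAXIMAL OPTIMIZATION IN ORDERED BANACH SPACES

### Theorem 3

*The following are equivalent:*

*(i) $x_0$ is a proper optimum;*

*(ii) $N\cap Y_+=\{0\}$;*

*(iii) there is a maximal triple $(x_0,T,W)$.*

*A maximal triple is unique up to linear homeomorphisms, and satisfies $\ker T=N$. Under (ii), a triple is maximal whenever $W$ is admissible, $T$ has dense range, and*

$$T(K)\subset W_+,\qquad |y|_M\le c\|Ty\|\quad(y\in Y).\tag{2}$$

### Proof

Two maximal operators factor through each other, and the two factors are mutually inverse by density. This gives uniqueness. Clearly (iii) implies (i), and (i) implies (ii) because $N\subset\ker T$.

Assume (ii), and let $T$ be as in the last assertion. Then $\ker T=N$, so 2.1 holds. Let $(x_0,T_1,W_1)$ satisfy 2.1, with $W_1$ a subspace of the Banach lattice $G$. For $g'\in G'_+$ we have $g'T_1\in M$. Hence

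$$\|T_1y\|\le2\sup\{|g'(T_1y)|:g'\ge0,\ \|g'\|\le1\}\le2\|T_1\|\,|y|_M\le c\|Ty\|.$$

Thus $Ty\mapsto T_1y$ extends to an operator $W\to W_1$, and the triple is maximal.

Such a triple is obtained by defining $T:Y\to\mathcal C(M_1)$ by $Ty(y')=y'(y)$ and taking $W=\overline{T(Y)}$. ∎

### Remark 4

Condition (ii) is equivalent to $K\cap(-Y_+)=\{0\}$, which is proper efficiency in the sense of Hurwicz [7]. It follows from the hypothesis of [1]. It can also hold in spaces such as $\ell_2(\omega_1)$, which have no strictly positive functional; see the example in Remark 9.

The inequality in (2) is automatic when $T$ is onto and $\ker T=N$. Indeed, the open mapping theorem then gives $|y|_M\le\operatorname{dist}(y,N)\le c\|Ty\|$.

Uniqueness concerns the space $W$ and the operator $T$, but not the order of $W$. We use this freedom throughout.

### Theorem 5

*Let $D_0\subset X$ be convex, let $f:D_0\to Y$ and $g_1,\dots,g_m:D_0\to\mathbb R$ be convex, and let $D=\{x\in D_0:g_i(x)\le0\text{ for all }i\}$. Suppose that some $\bar x\in D_0$ satisfies $g_i(\bar x)<0$ for all $i$. If $x_0$ is a proper optimum, there are a maximal triple $(x_0,T,W)$ and $w_1,\dots,w_m\in W_+$ such that*

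$$Tf(x_0)\le Tf(x)+\sum_i g_i(x)w_i\qquad(x\in D_0).$$

### Proof

We may assume that $f(x_0)=0$. We may also assume that $M\ne\{0\}$, since otherwise $W=\{0\}$. For $y'\in M$ put

$$\Lambda(y')=\Big\{\lambda\in\mathbb R^m_+:\ y'f+\sum_i\lambda_ig_i\ge0\text{ on }D_0\Big\}.$$

This set is nonempty by the scalar multiplier theorem [10, §8.3]. Evaluation at $\bar x$ shows that its elements satisfy $\|\lambda\|\le c\|y'\|$. Moreover $s\Lambda(y')+t\Lambda(z')\subset\Lambda(sy'+tz')$ for $s,t\ge0$.

Let $F$ be the linear span of all the sets $\Lambda(y')-\Lambda(y')$. There are $e'\in M\setminus\{0\}$ and $\lambda^0$ such that $\Lambda(e')$ contains a neighbourhood of $\lambda^0$ in $\lambda^0+F$. This is clear if $F=\{0\}$. Otherwise take a basis $(a_j-b_j)$ of $F$ with $a_j,b_j\in\Lambda(y'_j)$, and put $e'=\sum y'_j$ and $\lambda^0=\frac12\sum(a_j+b_j)$. Here $e'\ne0$ because $\Lambda(0)=\{0\}$.

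All elements of $\Lambda(y')$ have the same orthogonal projection $\ell(y')$ on $F^\perp$. The map $\ell$ is additive and positively homogeneous on $M$. It is continuous on $M_1$, since $\{(y',\lambda):y'\in M_1,\ \lambda\in\Lambda(y')\}$ is compact. Choose $y_1$ with $e'(y_1)=1$ and put

$$h(y')=\ell(y')+y'(y_1)\big(\lambda^0-\ell(e')\big).$$

Then $h(e')=\lambda^0$. For $y'\in M_1$ and $\lambda\in\Lambda(y')$, the vector $h(y')-\lambda$ lies in a fixed bounded subset of $F$. So, for one sufficiently large $t$ and all $y'\in M_1$,

$$h(y'+te')=\lambda+t\Big(\lambda^0+\frac{h(y')-\lambda}{t}\Big)\in\Lambda(y'+te').$$

Define $T:Y\to\mathcal C(M_1)$ by $Ty(y')=(y'+te')(y)$, and let $W=\overline{T(Y)}$. Since $y'(y)=Ty(y')-Ty(0)$, condition (2) holds and the triple is maximal. The functions $w_i(y')=h_i(y'+te')$ are nonnegative and satisfy the required inequality at each point of $M_1$.

It remains to see that $w_i\in W$. The function $h_i$ is continuous and affine on $M_1$ and vanishes at $0$. It is therefore a uniform limit on $M_1$ of functions $y'\mapsto y'(y_k)$ with $y_k\in Y$ [12, Proposition 4.5]. By homogeneity the convergence is uniform on the bounded subset $M_1+te'$ of $M$. Hence $Ty_k\to w_i$. ∎

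## 4. MAXIMAL OPTIMIZATION IN BANACH LATTICES

We call (1) a *convex program in $n$ variables* if $D$ is a convex subset of an open convex set $U\subset\mathbb R^n$ and $f:U\to Y$ is convex. No differentiability or constraint qualification is assumed.

### Theorem 6

*Let $Y$ be a Banach lattice and $x_0$ a proper optimum of a convex program in $n$ variables. Then $d=\dim N\le n$. There are a projection $\Pi$ of $Y$ onto $N$, a functional $e'\in M$ and a vector $u\in Y_+$ such that the operator*

$$Ry=y-\Pi y+e'(y)u$$

*satisfies $R(K)\subset Y_+$ and $\ker R=N$. Its range is closed of codimension $d$, and $(x_0,R,R(Y))$ is maximal. Consequently the operator of every maximal triple is onto and has a kernel of dimension $d$.*

### Proof

Assume that $x_0=0$ and $f(0)=0$. For $y'\in Y'_+$ let $\partial(y')$ be the subdifferential at $0$ of the finite convex function $y'f$ on $U$. Let $D^\circ$ be the normal cone of $D$ at $0$. By [13, Theorems 23.8 and 27.4], $\partial$ is additive and positively homogeneous, and

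$$y'\in M\iff0\in\partial(y')+D^\circ.\tag{3}$$

Choose $r>0$ with $\pm re_i\in U$ for the unit vectors $e_i$, and put $v=r^{-1}\sum_i(|f(re_i)|+|f(-re_i)|)$. Then

$$\|\xi\|_\infty\le y'(v)\qquad(\xi\in\partial(y')).\tag{4}$$

Consider the convex cone $\Gamma=\bigcup_{y'\ge0}(\partial(y')+D^\circ)$ and the subspace $E=\Gamma\cap(-\Gamma)$. Passing to $E$ is in the spirit of facial reduction [4].

*Step 1: every $\partial(y')$ meets $E$.* Let $P$ be the convex cone of all $y'\ge0$ with $\partial(y')\cap E\ne\emptyset$. If $\xi,\eta\in\Gamma$ and $\xi+\eta\in E$, then $-\xi=\eta-(\xi+\eta)\in\Gamma$, so $\xi\in E$. Together with (3), this gives $M\subset P$. Together with the additivity of $\partial$, it shows that $0\le z'\le y'\in P$ implies $z'\in P$.

Let a bounded net $y'_\alpha\in P$ converge weak\* to $y'$, and choose $\xi_\alpha\in\partial(y'_\alpha)\cap E$. By (4) this net has a cluster point, which belongs to $\partial(y')\cap E$. The Krein–Šmulian theorem now shows that $P$ is weak\* closed.

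Suppose that $y\in Y$ satisfies $z'(y)\le0$ for all $z'\in P$. For every $y'\in M$,

$$y'(y^+)=\sup\{z'(y):0\le z'\le y'\}=0.$$

Thus $y^+\in N\cap Y_+=\{0\}$, that is, $y\le0$. The bipolar theorem gives $P=Y'_+$.

*Step 2: finitely many functionals suffice to move any $y'\ge0$ into $M$.* Let $\eta_1,\dots,\eta_m$ be a basis of $E$, so that $m\le n$, and put $\eta_0=-\sum_{j\ge1}\eta_j$. Choose $z'_j\ge0$ with $\eta_j\in\partial(z'_j)+D^\circ$, and let $V$ be the span of $z'_0,\dots,z'_m$. By (3), $\sum z'_j\in M$.

Given $y'\ge0$, take $\xi\in\partial(y')\cap E$ and write $-\xi=\sum_{j=0}^mt_j\eta_j$ with $0\le t_j\le c\|\xi\|_\infty$. By (3) and (4), the functional $z'=\sum t_jz'_j\in V$ satisfies

$$y'+z'\in M,\qquad\|z'\|\le c\,y'(v).\tag{5}$$

*Step 3: construction of the transpose of $R$.* Put $H=M-M$ and $V_0=V\cap H$, and write $V=V_0\oplus V_1$. Since $\sum z'_j\in V_0$, we have $\dim V_1\le m$. By (5), $Y'=H\oplus V_1$ algebraically. Let $Q$ be the linear projection onto $V_1$ along $H$. It is bounded on the finite-dimensional space $V$.

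Take a basis $(a'_i-b'_i)$ of $V_0$ with $a'_i,b'_i\in M$, and put $e'=\sum(a'_i+b'_i)$. Then $w'+c\|w'\|e'\in M$ for all $w'\in V_0$. For $y'$ and $z'$ as in (5),

$$Qy'=-Qz',\qquad y'-Qy'=(y'+z')+(Qz'-z').$$

The last summand belongs to $V_0$ and has norm at most $c\,y'(v)$. Hence, if $u$ is a large enough multiple of $v$, the linear map $Ly'=y'-Qy'+y'(u)e'$ satisfies

$$Ly'\in M,\qquad\|Ly'\|\le c\|y'\|\qquad(y'\ge0).\tag{6}$$

*Step 4: $L$ is a transpose.* For $y'\in H\cap B'$ we have $y'=L(y'^+)-L(y'^-)-y'(u)e'$. By (6), it follows that $H\cap B'=B'\cap c(M_1-M_1)$ for some $c$, and this set is weak\* compact. By the Krein–Šmulian theorem $H$ is weak\* closed, so $H=N^\perp$.

Restriction to $N$ is therefore an isomorphism of $V_1$ onto $N'$, and $d\le n$. Choose biorthogonal bases $(y_i)$ of $N$ and $(y'_i)$ of $V_1$, and put $\Pi y=\sum y'_i(y)y_i$. Then $\Pi'=Q$ and $R'=L$. By (6), $y'(Ry)\ge0$ for $y'\ge0$ and $y\in K$. Thus $R(K)\subset Y_+$.

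Since $e'$ vanishes on $N$, so does $R$. Conversely, if $Ry=0$, applying $e'$ gives $e'(y)(1+e'(u))=0$, so $y=\Pi y\in N$. Finally, $R-I$ has finite rank, so $R$ is Fredholm of index zero. Theorem 3 and Remark 4 give the remaining assertions. ∎

### Theorem 7

*Under the hypotheses of Theorem 6, let $G$ be a Banach lattice. There is a maximal triple $(x_0,T,G)$ if and only if there is a positive Fredholm operator $S:Y\to G$ of index $d$.*

### Proof

The necessity follows from Theorem 6, with $S=T$.

Conversely, consider the Fredholm operators $T:Y\to G$ of index $d$ with $T(K)\subset G_+$. The operator $SR$ is one of them. Choose one whose kernel has the least dimension. This kernel contains $N$.

Suppose that $y_0\in\ker T\setminus N$. Then $\dim\ker T>d$, so $T$ is not onto, and there is $g\in G_+\setminus T(Y)$. There is also $y'\in M$ with $y'(y_0)\ne0$. The operator $y\mapsto Ty+y'(y)g$ belongs to the same family, and its kernel $\ker T\cap\ker y'$ is smaller. This is a contradiction.

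Hence $\ker T=N$. Since the index is $d$, the operator $T$ is onto, and Remark 4 applies. ∎

### Theorem 8

*Under the hypotheses of Theorem 6, there is a maximal triple in which $W$ is a Banach lattice and $T$ is onto, in each of the following cases:*

*(a) the real-valued lattice homomorphisms separate the points of $Y$;*

*(b) $Y$ is not reflexive, and is separable or $\sigma$-order complete;*

*(c) $Y$ is a rearrangement invariant function space on $[0,1]$, in the sense of [9, §2.a];*

*(d) $Y$ is superreflexive and not purely atomic.*

*In case (a), $W$ can be a closed sublattice of $Y$ of codimension $d$. In the other cases one can take $W=Y$ with its original order.*

### Proof

We apply Theorem 7.

(a) Since $N\cap Y_+=\{0\}$, we have $d<\dim Y$. So there are linearly independent lattice homomorphisms $h_0,\dots,h_d:Y\to\mathbb R$. Taking moduli of biorthogonal vectors, we obtain $v_i\ge0$ with $h_j(v_i)=\delta_{ij}$. The set $G=\{y:h_0(y)=\dots=h_d(y)\}$ is a closed sublattice of codimension $d$. The positive operator

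$$Sy=y+\sum_i\Big(\sum_{j\ne i}h_j(y)\Big)v_i$$

takes values in $G$. It has index $0$ as a map into $Y$, hence index $d$ as a map into $G$.

In the other cases it suffices to find a positive operator $Y\to Y$ of index $1$ and take its $d$-th power. We use two observations.

First, let $A:Y\to Z$ and $B:Z\to Y$ be operators between Banach spaces. If $I+AB$ is Fredholm, then $I+BA$ is Fredholm of the same index (see [2]). Indeed, $A$ and $-B$ induce mutually inverse maps between the two kernels, and between the two algebraic cokernels.

Second, let $Z$ be a sequence space on which the backward shift $J$ and the forward shift $J_+$ are bounded. For $\lambda>\|J_+\|$, the operator $I+\lambda J=\lambda J(I+\lambda^{-1}J_+)$ has index $1$. Therefore

$$AB=I\quad\Longrightarrow\quad I+\lambda BJA\text{ has index }1.\tag{7}$$

This operator is positive whenever $A$ and $B$ are.

(b) Given a disjoint sequence $(v_k)$ in $Y_+$ and $y'\ge0$, define positive functionals by

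$$y'_{[k]}(y)=\sup_m y'(y\wedge mv_k)\qquad(y\ge0).\tag{8}$$

The functional $y'_{[k]}$ agrees with $y'$ at $v_k$ and vanishes on vectors disjoint from $v_k$. Also $\sum_ky'_{[k]}(y)\le y'(y)$ for $y\ge0$.

We use two facts from [11, §2.4]. A nonreflexive Banach lattice contains a normalized disjoint positive sequence equivalent to the unit basis of $\ell_1$ or of $c_0$. The norm of a Banach lattice is order continuous if and only if every order bounded disjoint sequence tends to zero.

Suppose that such a sequence $(v_k)$ is equivalent to the basis of $\ell_1$. Using the Hahn–Banach theorem and taking a modulus, we find $y'\ge0$ with $y'(v_k)\ge1$ for all $k$. Apply (7) with $Z=\ell_1$, $Bt=\sum t_kv_k$ and $Ay=(y'_{[k]}(y)/y'(v_k))_k$.

Otherwise take a normalized disjoint positive sequence $(v_k)$ equivalent to the basis of $c_0$. If the norm is not order continuous, choose it with an upper bound $v$. Take $x'_k\ge0$ with $\|x'_k\|=x'_k(v_k)=1$, and put $v'_k=(x'_k)_{[k]}$. There are three possibilities.

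- The norm is order continuous. For $y\ge0$ and any integers $m_k\ge1$, we have $\|y\wedge m_kv_k\|\to0$. Hence $v'_k(y)\to0$. Apply (7) with $Z=c_0$, $Ay=(v'_k(y))_k$ and $Bt=\sum t_kv_k$.

- The norm is not order continuous and $Y$ is $\sigma$-order complete. Apply (7) with $Z=\ell_\infty$, the same $A$, and the positive operator determined by $Bt=\sup_kt_kv_k$ for $t\ge0$.

- The norm is not order continuous and $Y$ is separable. After passing to a subsequence, $v'_k$ converges weak\* to some $v'\ge0$, which vanishes at every $v_j$. Take $Z=c_0$, $Ay=(v'_k(y)-v'(y))_k$ and $Bt=\sum t_kv_k$. Then $AB=I$, and $BJAy\ge-v'(y)v$ for $y\ge0$. So $y\mapsto y+2BJAy+2v'(y)v$ is positive, and it has index $1$ by (7).

(c) Let $Z\subset Y$ consist of the functions which are constant on each interval $(2^{-k},2^{1-k}]$. Let $B$ be the inclusion and $A$ the conditional expectation onto $Z$. Conditional expectations and dilations are bounded on $Y$ [9, §§2.a, 2.b], and the two shifts of $Z$ are dilations. Thus (7) applies.

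(d) The norm is order continuous, and $Y$ has a nonzero atomless projection band $F$ with a weak unit. By [9, Theorem 1.b.14], $F$ is a function lattice on an atomless probability space, with continuous inclusions $L_\infty(\mu)\subset F\subset L_1(\mu)$. Its dual $F'\subset L_1(\mu)$ acts by integration.

Both $F$ and $F'$ are superreflexive, so they have type $r$ for some $r\in(1,2]$. Fix $1<p<r$ and put $q=p/(p-1)$. By Nikishin's theorem [14, III.H.6], an operator from a space of type $r$ into $L_1(\mu)$ becomes bounded into $L_p$ after a set of arbitrarily small measure is removed. Hence there is a set $\Omega$ of positive measure such that restriction maps both $F$ and $F'$ continuously into $L_p(\Omega)$. By duality, $L_q(\Omega)\subset F$ continuously.

Normalize $\mu$ on $\Omega$. Choose independent symmetric signs $\varepsilon_1,\varepsilon_2,\dots$ on $\Omega$, and let $\Sigma$ be the $\sigma$-algebra they generate. Let $i:L_q(\Sigma)\to Y$ be the inclusion. Let $j:Y\to L_p(\Sigma)$ be the band projection, followed by restriction to $\Omega$ and conditional expectation. Both operators are positive, and $ji$ is the inclusion of $L_q(\Sigma)$ in $L_p(\Sigma)$.

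The Walsh functions $w_\alpha=\prod_{k\in\alpha}\varepsilon_k$, with $\alpha$ finite, form an orthonormal basis of $Z=L_2(\Sigma)$. Put $\rho=\sqrt{p-1}<1$ and $\Theta w_\alpha=\rho^{|\alpha|}w_\alpha$. This operator is positive, being convolution with a probability measure. By Bonami's inequality [3], it is a contraction $L_s\to L_t$ whenever $1<s\le t<\infty$ and $\rho^2\le(s-1)/(t-1)$. In particular it maps $L_p(\Sigma)$ into $Z$, and $Z$ into $L_q(\Sigma)$.

Define a positive contraction $J$ of $Z$ by

$$(J\varphi)(\varepsilon_1,\varepsilon_2,\dots)=\tfrac12\big(\varphi(1,\varepsilon_1,\varepsilon_2,\dots)+\varphi(-1,\varepsilon_1,\varepsilon_2,\dots)\big).$$

It leaves invariant each space $Z_k=\overline{\operatorname{span}}\{w_\alpha:|\alpha|=k\}$, and on $Z_1$ it is the backward shift.

The operators $A=\rho^{-3}J\Theta j$ and $B=i\Theta$ are positive, and $AB=\rho^{2k-3}J$ on $Z_k$. On $Z_0$, the operator $I+AB$ is multiplication by $1+\rho^{-3}$. On $Z_1$ it is $I+\rho^{-1}J$, which has index $1$. On $\bigoplus_{k\ge2}Z_k$ it is invertible, since $AB$ has norm at most $\rho$ there. So $I+AB$ has index $1$, and the positive operator $I+BA$ has index $1$ as well. ∎

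### Remark 9

Case (a) includes all AM-spaces and all purely atomic Banach lattices. Thus Theorem 8 covers every superreflexive Banach lattice and every $L_p(\mu)$, $1\le p\le\infty$.

If $M$ separates points, then $d=0$ and none of (a)–(d) is needed. Theorem 6 then makes $x_0$ a strongly proper $(R,Y)$-optimum, with $R-I$ of rank at most one. Here the order of $Y$ is kept, whereas [1, Theorem 5] replaces it.

Every value $d\le n$ with $d<\dim Y$ occurs. Take disjoint nonzero vectors $v_0,\dots,v_d\ge0$, let $D=\mathbb R^n$, and put $f(x)=\sum_{i=1}^dx_i(v_i-v_0)$. The finite-dimensional space $f(D)$ meets $Y_+$ only at $0$. Hence $f(D)+Y_+$ is closed and equals $K$, and $N=f(D)$.

For $d=1$, the space $W$ in this example is isomorphic to the hyperplanes of $Y$. So the conclusion of Theorem 8 requires these hyperplanes to be isomorphic to Banach lattices. Whether that holds for every $Y$ is the hyperplane problem raised in [6, §6], which we do not address.

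## 5. THE ROLE OF CONVEXITY AND FINITE DIMENSION

### Theorem 10

*Let $Y$ be a separable infinite-dimensional Banach lattice and $W_0$ a separable infinite-dimensional Banach space. There is a program satisfying the hypotheses of [1, Theorem 3] whose maximal operator is compact and whose maximal space is isomorphic to $W_0$. It can be chosen in either of the following forms:*

*(i) $f$ is linear and continuous on a prescribed infinite-dimensional Banach space $X$, and $D$ is compact and convex;*

*(ii) $f:\mathbb R\to Y$ is of class $C^\infty$, and $D=[0,1]$.*

### Proof

Since $Y$ is separable, it has a strictly positive functional $e'$. Choose disjoint vectors $v_k\ge0$ with $e'(v_k)=1$, and define $e'_{[k]}$ by (8). Let $Z$ be a closed hyperplane of $W_0$, and let $(z_k)$ be dense in its unit ball.

Order $W=\mathbb R\oplus_1Z$ by the cone $\{(t,z):\|z\|\le t\}$. This space is isomorphic to $W_0$. It is admissible, since $(t,z)$ may be identified with the continuous function $z'\mapsto t+z'(z)$ on the dual ball of $Z$. Put

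$$Ty=\Big(e'(y),\ \sum_{k\ge1}2^{-k-1}e'_{[k]}(y)z_k\Big).$$

This operator is compact and strictly positive. Its range is dense, because $Tv_k=(1,2^{-k-1}z_k)\to(1,0)$.

Let $K_0=T^{-1}(W_+)$, and consider any program with $K=K_0$. Then $e'\in M$. Since $Tv_1=(1,z_1/4)$, we have $2\|Ty\|v_1\pm y\in K$ for every $y$. Thus $|y|_M\le2\|v_1\|\,\|Ty\|$, and $(x_0,T,W)$ is maximal by Theorem 3.

It remains to realize $K_0$. Let $(y_j)$ be dense in $\{y\in K_0:\|y\|\le1\}$, and take $x_0=0$.

For (i), choose a biorthogonal sequence $(x_j,x'_j)$ in $X\times X'$ with $\|x_j\|=1/j$. Let $D$ be the closed convex hull of $\{0,x_1,x_2,\dots\}$, and put $f(x)=\sum_j2^{-j}\|x'_j\|^{-1}x'_j(x)y_j$.

For (ii), put $f=\sum_j\varphi_jy_j$. Here the $\varphi_j\ge0$ are nonzero smooth functions with disjoint supports in $(0,1)$ and $\|\varphi_j\|_{C^j}\le2^{-j}$.

In both cases $f(0)=0$, and $f(D)$ lies in $K_0$ and contains a positive multiple of every $y_j$. Hence $K=K_0$. ∎

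### Remark 11

Take for $W_0$ the James space. It is not reflexive and contains neither $c_0$ nor $\ell_1$, so it is not isomorphic to a Banach lattice. By uniqueness, no maximal triple of the resulting programs has a surjective operator or takes values in a Banach lattice $W$. Thus neither convexity nor finite dimension can be omitted from Theorems 6 and 8, even for $Y=\ell_2$.
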